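# Intrinsic dimension has sharp limits in polynomial feature spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear feature maps can make data points easier to separate from one another. Sutton, Zhou, Gorban and Tyukin measured this effect through an *intrinsic dimension*, which equals $d$ for uniform data in a $d$-dimensional ball, and observed numerically that the standard polynomial kernel raises it only up to a point. Here, we determine how far it can be raised. Over all polynomial feature maps of degree $k$, the optimum is $(2k-1)d\log_2(4k/(\pi\omega_d))+O(d)$, for an explicit angle $\omega_d\to\pi/2$, and $d+1$ features suffice to attain it. Over all inner product kernels of degree $k$, we find the optimum up to an absolute additive constant: it stays at $d+O(1)$ until the degree reaches the dimension. In high dimensions, the standard polynomial kernel never exceeds $1.26d$, whatever its degree and bias.

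**Keywords**: intrinsic dimensionality, Fisher separability, polynomial kernels, extremal polynomials.

## 1. Introduction

Stochastic separation theorems show that a point from a high dimensional sample can usually be cut off from the others by a simple linear discriminant [4, 5]. It is natural to hope that a nonlinear feature map can strengthen this effect [11, 13]. The intrinsic dimension introduced by Sutton, Zhou, Gorban and Tyukin [12] makes the question quantitative, and we work in the setting of Section 4 of their paper.

Throughout, $d\ge2$, and $x,y,z$ are independent uniform points in the unit ball $\mathbb B_d\subset\mathbb R^d$.

**Definition 1** (Intrinsic dimension in feature space [12]). Let $\phi$ map $\mathbb B_d$ into a Euclidean space, with mean $\bar\phi=\mathbb E\phi(z)$. Its *intrinsic dimension* $n(\phi)$ is defined by
$$
p(\phi)=P\big((\phi(x)-\phi(y),\phi(y)-\bar\phi)\ge0\big)=2^{-n(\phi)-1}.
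$$

The identity map has intrinsic dimension $d$ [12, Theorem 3]. For the kernel $(b^2+x\cdot y)^k$, an integral formula for $p(\phi)$ is given in [12, Theorem 7]. Its numerical evaluation there shows the intrinsic dimension first rising and then falling with $k$, although the number of features keeps growing.

A simple example explains why counting features is misleading. Writing $F=\|\phi-\bar\phi\|^2$ and expanding, we have
$$
p(\phi)=P\big(\|\phi(x)-\phi(y)\|^2\le F(x)-F(y)\big).\tag{1}
$$
Let $\omega_d$ be the first positive zero of $\omega\mapsto\mathbb E\cos(\omega\|z\|)$, and wrap the ball onto a spherical cap by
$$
x\mapsto\Big(\cos(\omega_d\|x\|),\ \sin(\omega_d\|x\|)\frac{x}{\|x\|}\Big).\tag{2}
$$
This map uses just one extra feature. Yet it is injective and has $F\equiv1$, so its intrinsic dimension is infinite. This suggests the principle behind our results:

*A feature map creates intrinsic dimension by placing the data close to a sphere centred at its own mean.*

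No nonconstant polynomial map can do this exactly, which leads to two extremal problems.

**Definition 2** (Optimal intrinsic dimensions). Let $N_{\rm poly}(d,k)$ be the supremum of $n(\phi)$ over all maps $\phi$, with any finite number of components, each a polynomial of degree at most $k$. Let $N_{\rm dot}(d,k)$ be the supremum over the feature maps of the inner product kernels $\sum_{j=0}^k a_j(x\cdot y)^j$ with all $a_j\ge0$.

Every polynomial map of degree at most $k$ is a linear image of the feature map used in [12]. Thus $N_{\rm poly}$ is the best that any linear processing of those features can achieve, including the whitening used in [1].

Theorem 4 determines $N_{\rm poly}$ up to $O(d)$, and shows that it grows like $2dk\log_2k$. Theorem 7 determines $N_{\rm dot}$ up to $O(1)$, and shows that no inner product kernel of degree $k\le d$ gains more than a constant. In each case, we prove a lower bound on $p(\phi)$ over the whole class and match it by a construction, uniformly in $d$ and $k$. Theorem 9 shows that the kernel of [12] has a ceiling which does not depend on its degree.

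Earlier work estimates separation probabilities for given distributions or kernels [5, 11, 12, 13]. We know of no previous solution to either extremal problem, even in order of magnitude. That smooth inner product kernels act almost linearly in high dimensions is familiar from El Karoui's work on kernel matrices [3]. That work concerns spectra, whereas we study exponentially rare pairs and allow the kernel to vary with $d$.

The closest precedent for our first construction comes from geometric design. There, very accurate polynomial approximations to circles are obtained by factorising $1+r^{2k}$ or a Chebyshev analogue [6, 7, 9], as in the older design of Butterworth and Chebyshev filters. We borrow this idea to approximate (2). The main work lies in showing that no polynomial map, whatever its symmetry or number of components, separates substantially better.

The letters $c,C,C',\dots$ denote positive absolute constants, which may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We have not tried to optimise them. We abbreviate $s=\|x\|$, $t=\|y\|$ and $v=x\cdot y$.

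## 2. Polynomial curves close to a circle

We use four classical inequalities for a polynomial $f$ of degree at most $m$ (see [2, 10]). The vector valued forms follow from the scalar ones by taking inner products with unit vectors.

- **(P1)** (Bernstein) In one variable, $\|f'(0)\|\le(m/\ell)\max_{[-\ell,\ell]}\|f\|$.
- **(P2)** (Chebyshev) For scalar $f$ in one variable and $|r|\ge1$, both $|f(r)|\le(2|r|)^m\max_{[-1,1]}|f|$ and $|f(r)|\le2(2|r|)^m\int_{-1}^1|f|$.
- **(P3)** (Kellogg [8]) In $d$ variables, $f$ is Lipschitz on $\mathbb B_d$ with constant $m^2\max_{\mathbb B_d}\|f\|$.
- **(P4)** (Bernstein) Let $H$ be a complex polynomial of degree $m$ with all its zeros in the open upper half plane. If $\|f\|\le|H|$ on $\mathbb R$, then $\|f'\|\le|H'|$ on $\mathbb R$.

For the second part of (P2), expand $f$ in the Chebyshev polynomials $U_j$ of the second kind. Each coefficient is at most $\frac2\pi\int_{-1}^1|f|$ in modulus, and $|U_j(r)|\le(2|r|)^j$ for $|r|\ge 1$.

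For scalar $f$ in (P4), the maximum principle gives $|f/H|\le1$ on the closed lower half plane. Hence, for complex $\lambda$ with $|\lambda|>1$, the degree $m$ polynomial $\lambda H-f$ has no zero there. By the Gauss–Lucas theorem neither $\lambda H'-f'$ nor $H'$ has one, which proves (P4).

The next lemma supplies both our construction and the comparison polynomials which prove it optimal.

**Lemma 3** (Almost circular polynomial curves). *Let $k$ exceed a sufficiently large absolute constant, let $R\ge k/4$, and let $Q(r)=\prod_{i=1}^k(r^2-\rho_i^2)$ with all $\rho_i\in[0,1]$. There is a complex polynomial $H$ of degree $k$, depending continuously on $R$, with $H(0)>0$ and all zeros in the open upper half plane, such that*
$$
|H(r)|^2=1+R^{-2k}Q(r),\qquad H(-r)=\overline{H(r)}\qquad(r\in\mathbb R),
$$
*and*
$$
\frac{H'(r)}{H(r)}=\frac{2ik}{\pi R}+O\Big(\frac1R\Big)\qquad(-1\le r\le1).\tag{3}
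$$

*Proof.* Put $W=1+R^{-2k}Q$ and $\theta_j=(2j-1)\pi/(2k)$ for $1\le j\le2k$. For complex $|w|\le1$,
$$
W\big(Re^{i\theta_j+w/(2k)}\big)=1-e^w\big(1+O(k/R^2)\big)=1-e^w+O(1/k).
$$
By Rouché's theorem, each $j$ gives a zero $\zeta_j$ of $W$ with $|w|<1$. Its argument is within $1/(2k)$ of $\theta_j$. These zeros are therefore distinct, so they are all the zeros of $W$, and $\zeta_1,\dots,\zeta_k$ are those in the upper half plane.

Set $H(r)=\sqrt{W(0)}\prod_{j\le k}(1-r/\zeta_j)$. The two identities hold because $W$ is real and even, and continuity in $R$ follows from that of the zeros. Finally, on $[-1,1]$,
$$
\frac{H'(r)}{H(r)}=\sum_{j\le k}\frac1{r-\zeta_j}=-\frac1R\sum_{j\le k}e^{-i\theta_j}\big(1+O(1/k)\big)=\frac{i}{R\sin(\pi/(2k))}+O\Big(\frac1R\Big),
$$
which gives (3). ∎

## 3. The most separable polynomial feature maps

We first record some properties of $\chi(\omega)=\mathbb E\cos(\omega\|z\|)$. This function decreases on $[0,\pi]$, and $\chi(\pi/2)>0$. For $d=2$ it equals $2(\omega\sin\omega+\cos\omega-1)/\omega^2$, which is negative at $3\pi/4$. Since $\|z\|$ increases stochastically to $1$ as $d$ grows, we have $\pi/2<\omega_d<3\pi/4$ and $\omega_d\to\pi/2$.

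On $[\pi/6,5\pi/6]$, concavity of the sine gives $-\chi'(\omega)\ge\sin\omega\,\mathbb E\|z\|^2\ge1/4$. Therefore, for $k\ge4$,
$$
\chi(\omega_d-1/k)\ge\frac1{4k},\qquad\chi(\omega_d+1/k)\le-\frac1{4k}.\tag{4}
$$

**Theorem 4** (Optimal polynomial feature maps). *For all $d\ge2$ and $k\ge1$,*
$$
N_{\rm poly}(d,k)=(2k-1)\,d\,\log_2\frac{4k}{\pi\omega_d}+O(d).
$$
*This value is attained, up to $O(d)$, by a map into $\mathbb R^{d+1}$.*

*Proof.* Since $N_{\rm poly}(d,k)$ is nondecreasing in $k$ and the identity has intrinsic dimension $d$, it suffices to treat $k$ larger than an absolute constant. Put
$$
R_0=\frac{2k}{\pi\omega_d}\in(0.27k,\,0.41k),\qquad\Delta=k(2R_0)^{-2k}\asymp(2R_0)^{1-2k}.
$$
We construct a map with $p\le(C\Delta)^d$, and then show in three steps that every map has $p\ge(c\Delta)^d$.

*Construction.* Apply Lemma 3 with
$$
Q(r)=4^{2-k}(r^2-1)T_{k-1}(r)^2,
$$
where $T_{k-1}$ is the Chebyshev polynomial of the first kind. On $[-1,1]$ we have $-1\le Q\le0$, and so $1-R^{-2k}\le|H|\le1$. Since $|T_{k-1}'(r)|\sqrt{1-r^2}\le k-1$, we also have $|Q'|\le32k4^{-k}$ there.

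By its symmetry, $H(r)=A(r^2)+irB(r^2)$ for real polynomials $A$ and $B$. Define the degree $k$ map
$$
\Phi(x)=\big(A(\|x\|^2),\ B(\|x\|^2)\,x\big)=|H(s)|\Big(\cos\vartheta(s),\ \sin\vartheta(s)\frac xs\Big),
$$
where $\vartheta$ is the continuous argument of $H$ with $\vartheta(0)=0$. By (3), on $[0,1]$,
$$
\vartheta'-\omega_d=\frac{\omega_d(R_0-R)+O(1)}R.
$$
Fix a large absolute constant $C_1$. For large $k$, we have $\vartheta'\le\omega_d-1/k$ when $R=R_0+C_1$, and $\vartheta'\ge\omega_d+1/k$ when $R=R_0-C_1$. For all $R$ between these values, $1\le\vartheta'\le5\pi/6$.

By (4), the mean of the first component of $\Phi$ has opposite signs at the two endpoints. Choose $R$ between them so that this mean vanishes. The other components are odd, so $\bar\Phi=0$.

Since $\|\Phi(x)\|\|\Phi(y)\|\ge1/2$, the bounds on $\vartheta'$ give
$$
\begin{aligned}
2\|\Phi(x)-\Phi(y)\|^2&\ge4\sin^2\frac{\vartheta(s)-\vartheta(t)}2+\sin\vartheta(s)\sin\vartheta(t)\Big\|\frac xs-\frac yt\Big\|^2\\
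&\ge c\Big((s-t)^2+st\Big\|\frac xs-\frac yt\Big\|^2\Big)=c\|x-y\|^2.
\end{aligned}
$$
On the other hand, as $(R_0/R)^{2k}\le C$,
$$
F(x)-F(y)\le32k(2R)^{-2k}\|x-y\|\le C\Delta\|x-y\|.
$$
The event in (1) thus forces $\|x-y\|\le C\Delta$, and so $p(\Phi)\le(C\Delta)^d$.

*Step 1: the image must be close to a sphere.* Let $\phi$ be any polynomial map of degree at most $k$. Constant maps have $p=1$, so we may suppose that $\phi$ is nonconstant, with $\bar\phi=0$ and $\max_{\mathbb B_d}F=1$. Put $\varepsilon=1-\min_{\mathbb B_d}F$.

Let $G=\max_{\mathbb B_d}\|\nabla F\|\ge\varepsilon/2$ be attained at $y_0$, and write $\nabla F(y_0)=Ge_0$. By (P3), $\phi$ is $k^2$-Lipschitz and $\nabla F$ is $4k^2G$-Lipschitz on $\mathbb B_d$. Let $\sigma=1/(16k^2)$. The ball with centre $(1-\sigma)y_0$ and radius $\sigma$ lies in $\mathbb B_d$, and on it $\|\nabla F-Ge_0\|\le G/2$.

Put $\eta=\varepsilon/(25k^4)$. Suppose that $y$ is within $\sigma/2$ of the centre of this ball, and that $x-y$ is within $\eta/4$ of $\eta e_0$. Then $x$ also lies in the ball, and
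$$
F(x)-F(y)\ge G\Big(\frac{3\eta}4-\frac{5\eta}8\Big)\ge\frac{\varepsilon\eta}{16}=k^4\Big(\frac{5\eta}4\Big)^2\ge\|\phi(x)-\phi(y)\|^2.
$$
Hence $p(\phi)^{1/d}\ge\sigma\eta/8=\varepsilon/(3200k^6)$. Because $2R_0>0.54k$, this exceeds $\Delta$ when $\varepsilon\ge(2/k)^{2k}$ and $k$ is large. We may therefore assume that $\varepsilon<(2/k)^{2k}$.

*Step 2: radial variation produces inseparable pairs.* For a unit vector $e$, let $f_e(r)=F(re)$. Applying (P2) to $f_e-1$, and using $f_e\le1$ on $[-1,1]$, gives
$$
f_e(r)\le1+(4r/k)^{2k}\qquad(r\in\mathbb R).\tag{5}
$$
In particular, $\|\phi\|\le\sqrt2$ on the ball of radius $k/4$. Applying (P1) on segments of half length $k/4-1$ centred in $\mathbb B_d$ shows that $\phi$ is $6$-Lipschitz on $\mathbb B_d$. By (P3), we also have $\|\nabla F\|\le4k^2\varepsilon\le1/k$ and $\|\nabla^2F\|\le16k^4\varepsilon\le2$ there.

Consequently, the event in (1) holds whenever $h=x-y$ satisfies
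$$
(\nabla F(y),h)\ge37\|h\|^2.
$$
These $h$ form a ball of radius $\|\nabla F(y)\|/74$. If $\|y\|\le\rho:=1-1/k$, all of them have $y+h\in\mathbb B_d$.

Let $J(e)=\int_{-\rho}^\rho|rf_e'(r)|\,\mathrm dr$, and let $e$ be uniform on the unit sphere. The density of $\|y\|$ is $dr^{d-1}\ge r^d$, so Jensen's inequality gives
$$
p(\phi)\ge74^{-d}\,\mathbb E\int_0^\rho|rf_e'(r)|^d\,\mathrm dr\ge\Big(\frac{\mathbb EJ(e)}{148}\Big)^d.\tag{6}
$$

*Step 3: a zero mean forces radial variation.* The second part of (P2), rescaled to $[-\rho,\rho]$, gives $|rf_e'(r)|\le CJ(e)(2r)^{2k}$ for $|r|\ge1$. Integrating outwards from $\pm1$, we obtain
$$
f_e(r)\le1+X(e)(r/R_0)^{2k}\quad(r\in\mathbb R),\qquad\text{where }X(e)=CJ(e)/\Delta.
$$
Since $\phi$ is nonconstant, $X=X(e)$ is positive for almost every $e$. Together with (5), this shows that
$$
\|\phi(re)\|^2\le1+(r/R)^{2k},\qquad\text{where }R=\max\{k/4,\ R_0X^{-1/(2k)}\}.
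$$

Apply (P4) with the polynomial $H$ given by Lemma 3 for this $R$ and $Q=r^{2k}$. For $0\le r\le1$, both $|H(r)|$ and $\|\phi(re)\|$ are $1+O(1/k)$. By (3), the unit vector $\phi(re)/\|\phi(re)\|$ therefore moves with speed at most
$$
\Big(1+\frac Ck\Big)\omega_dX^{1/(2k)}\le\Big(\omega_d-\frac1k\Big)(C'X)^{1/(2k)}\le\omega_d-\frac1k+\frac{C''X}k.
$$
The last step uses $Y^{1/(2k)}\le1+Y/(2k)$ for $Y\geq0$.

It follows that the cosine of the angle between $\phi(re)$ and $\phi(0)$ is at least $\cos((\omega_d-1/k)r)-C''X(e)/k$. Averaging over the ball, and using $1-\varepsilon\le\|\phi\|\le1$ and (4),
$$
0=\frac{\mathbb E(\phi(z),\phi(0))}{\|\phi(0)\|}\ge\frac1{4k}-\frac{C''\,\mathbb EX}k-\varepsilon.
$$
Thus $\mathbb EX\ge c$, so $\mathbb EJ\ge c\Delta$, and (6) completes the proof. ∎

**Remark 5** (The role of the centre). Centring at the mean, as in [12, Section 4], is what makes the optimum finite. Take $\phi(x)=(x,\delta\|x\|^2)$, and replace $\bar\phi$ by $(0,1/(2\delta))$. Then $F=\delta^2\|x\|^4+1/(4\delta^2)$, and (1) gives $p\le(4\delta^2)^d$. With a freely chosen centre, the intrinsic dimension would be unbounded already in degree two.

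## 4. Inner product kernels need degree beyond the dimension

We now consider kernels $g(x\cdot y)$, where $g$ is a polynomial with nonnegative coefficients. Let $Z$ be the first coordinate of $z$, and put $q(s)=\mathbb Eg(sZ)$. Expanding the inner product as in [12] shows that $p(\phi)=P(D\ge0)$, where
$$
D=g(v)-g(t^2)+q(t)-q(s).\tag{7}
$$

The density of $Z$ is $c_d(1-r^2)^{(d-1)/2}$ with $c_d\asymp\sqrt d$, and its absolute moments are
$$
m_j=\mathbb E|Z|^j=\frac{\Gamma(\frac{j+1}2)\Gamma(\frac d2+1)}{\sqrt\pi\,\Gamma(\frac{d+j}2+1)}.
$$
In particular, $m_2=1/(d+2)$, and the duplication formula gives exactly $m_d=2^{-d}$. Since $m_j$ decreases and $m_j^{1/j}$ increases with $j$,
$$
\frac12\le m_k^{1/k}\le2^{-d/k}\le1-\frac d{2k}\qquad(k\ge d).\tag{8}
$$
The answer will be expressed through
$$
S(u)=P(v\ge t^2,\ v\ge us),\qquad\Sigma(u)=\frac{(u(1-u))^{(d+3)/2}}{1+(2u-1)\sqrt d}.
$$

**Lemma 6** (Spherical cap estimates). *We have $S(u)\asymp\Sigma(u)$ for $1/2\le u<1$, and $S(u)\le4\Sigma(1/2)$ for all $u$. Moreover, for $\delta>0$,*
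$$
P\big(v\ge t^2,\ v\ge(1-\delta)s^2\mid x\big)\le C(4\delta)^{(d+1)/2}.\tag{9}
$$

*Proof.* Let $\tau(w)=P(Z\ge w)$. For $0\le w<1$, substituting $1-r^2=(1-w^2)a$ gives
$$
\tau(w)=\frac{c_d}2(1-w^2)^{\frac{d+1}2}\int_0^1\frac{a^{(d-1)/2}\,\mathrm da}{\sqrt{1-a+w^2a}}\asymp\frac{(1-w^2)^{(d+1)/2}}{1+w\sqrt d}.
$$
The upper estimate uses $1-a+w^2a\ge\max\{1-a,w^2\}$, and the lower one uses the range $a\ge1-1/d$.

Given $x$, the condition $v\ge t^2$ places $y$ in the ball with diameter $[0,x]$. Hence
$$
P(v\ge t^2,\ v\ge\xi s^2\mid x)=(s/2)^d\tau(2\xi-1).
$$
This proves (9), which is trivial for $\delta\ge1/2$, and shows that $S\le2^{-d-1}=4\Sigma(1/2)$. Taking $\xi=u/s$ with $u\ge1/2$ gives
$$
S(u)\asymp\int_u^1\frac{d\,s^{d-2}\,(u(s-u))^{(d+1)/2}}{1+(2u/s-1)\sqrt d}\,\mathrm ds.
$$
For an upper bound, set $s=1$ in $s^{d-2}$ and in the denominator. For a lower bound, restrict to $s\ge1-(1-u)/d$, where the integrand is comparable to its value at $s=1$. Both bounds have order $\Sigma(u)$. ∎

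**Theorem 7** (Optimal inner product kernels). *Let $d\ge2$, $k\ge1$ and $u=\max\{1/2,\ m_k^{1/k}\}$. Then*
$$
N_{\rm dot}(d,k)=\frac{d+3}2\log_2\frac1{u(1-u)}+\log_2\big(1+(2u-1)\sqrt d\big)+O(1).
$$
*Up to $O(1)$, this value is attained by the linear kernel when $k\le d$, and by the kernel*
$$
\big(m_{2j}+(x\cdot y)^j\big)^2\tag{10}
$$
*when $k\ge d$, where $j$ is the largest odd integer with $2j\le k$.*

*Proof.* For $k\le d$ we have $u=1/2$ and $d\le N_{\rm dot}(d,k)\le N_{\rm dot}(d,d)$. It therefore suffices to take $k\ge d$, so that $u^k=m_k$, and to show that the infimum of $p(\phi)$ has order $\Sigma(u)$.

*Pairs which no kernel separates.* Put $\beta=3/(d+5)<1/2$, $\lambda=u^\beta$ and $\nu=u^{1-\beta}$. We claim that
$$
\Theta(l):=\frac{\nu^l(1-\lambda^l)}{m_l(1-\nu^l)}\ge1\qquad(2\le l\le k).\tag{11}
$$
By Hölder's inequality, $\log m_l$ is convex in the real variable $l$. The second derivative of $\log(1-e^{-2al})$ in $l$ is $-(a/\sinh(al))^2$, which increases with $a>0$. As $\nu<\lambda$, it follows that $\log\Theta$ is concave. We need only check the endpoints.

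At $l=2$, we have $\Theta(2)=(d+2)(1-u^{2\beta})/(u^{2\beta-2}-1)$. As functions of $\log(1/u)$, the numerator is concave, the denominator is convex, and both vanish at zero. The worst case is therefore $u=1/2$, where the claim reads $4^\beta\ge1+3/(d+3)$. For $d\ge3$ this follows from $\beta\log4\ge3/(d+3)$, and for $d=2$ from $4^{3/7}>1.8$.

At $l=k$, the claim reads $2m_k^\beta-m_k\le1$, where $m_k\le2^{-d}$. For $d\ge3$ this follows from $\beta d\ge1$. For $d=2$, the function $2m^{3/7}-m$ increases on $[0,1/4]$ and is below $0.9$ at $1/4$. This proves (11).

Consider the event $\mathcal E=\{\lambda v\ge t^2,\ v\ge\nu s\}$. On it, $t\ge v/s\ge\nu\ge\nu s$, so (11) gives
$$
v^l-t^{2l}\ge(1-\lambda^l)\nu^ls^l\ge m_l(1-\nu^l)s^l\ge m_l(s^l-t^l)\qquad(2\le l\le k).
$$
Thus every even monomial contributes nonnegatively to (7). So does every odd monomial, since its contribution to $q$ vanishes and $v\ge t^2$. Hence $D\ge0$ on $\mathcal E$ for all the kernels simultaneously.

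Substituting $y=\lambda y'$ shows that $P(\mathcal E)=\lambda^dS(u')$, where $u'=u^{1-2\beta}$. We have $\lambda^d\ge1/8$, and Bernoulli's inequality gives
$$
1-u'\ge(1-2\beta)(1-u),\qquad0\le u'-u\le\beta.
$$
Since $(1-2\beta)^{(d+3)/2}\ge c$ and $\beta\sqrt d\le C$, Lemma 6 yields $p(\phi)\ge P(\mathcal E)\ge c\Sigma(u)$.

*A matching kernel.* Take the kernel (10), and put $K=2j$. Then $K\ge\max\{k-3,\,2k/5\}$, so $m_K\ge u^k\ge u^K/8$. As $j$ is odd, (7) becomes
$$
D=v^K-t^{2K}-m_K(s^K+t^K-2v^j).
$$
When $v<0$, replacing $y$ by $-y$ increases $D$. Hence $p(\phi)\le2P(D\ge0,\ v\ge0)$.

Suppose that $D\ge0$ and $v\ge0$. The bracket is nonnegative, so $t^2\le v\le st$. Therefore $\xi=v/s^2$ lies in $[0,1]$, and $t\ge\xi s$. Inserting this bound on $t$ into $D\ge0$ gives $v^K(1-\xi^{2j})\ge m_Ks^K(1-\xi^j)^2$, and so
$$
1-\xi^j\le16\Big(\frac v{us}\Big)^K.\tag{12}
$$

If $\xi^j\le1/2$, then (12) gives $v\ge32^{-1/K}us\ge(u-10/k)s$. By Lemma 6, this case has probability at most $C\Sigma(u'')$, where $u''=\max\{1/2,\ u-10/k\}$. By (8), $1-u''\le(1+20/d)(1-u)$, and also $0\le(u-u'')\sqrt d\le10$. Hence $\Sigma(u'')\le C\Sigma(u)$.

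If $\xi^j>1/2$, then $1-\xi^j\ge j(1-\xi)/2$. Using (12) and $v\le s^2$, we find
$$
1-\xi\le\frac{160}k\gamma(s),\qquad\text{where }\gamma(s)=\min\{1,(s/u)^K\}.
$$
The density of $s$ is at most $d$, and $\int_0^1\gamma\le1-u+1/K\le C(1-u)$ by (8). By (9), this case has probability at most
$$
Cd(1-u)(640/k)^{(d+1)/2}.
$$
Meanwhile, (8) gives $\Sigma(u)\ge cd^{-1/2}(1-u)(d/(4k))^{(d+1)/2}$. The ratio of the two is at most $Cd^{3/2}(2560/d)^{(d+1)/2}$, which is bounded over all $d$. Thus $p(\phi)\le C\Sigma(u)$. ∎

Applying Stirling's formula to $m_k$ makes the transition at $k=d$ explicit.

**Corollary 8** (Three regimes).

1. *If $1\le k\le d$, then $d\le N_{\rm dot}(d,k)\le d+C$.*
2. *If $d\to\infty$ and $k/d\to\alpha\in(1,\infty)$, then*
$$
\frac{N_{\rm dot}(d,k)}d\to\frac12\log_2\frac1{u_\alpha(1-u_\alpha)}>1,\qquad\text{where }u_\alpha=\sqrt\alpha\,(1+\alpha)^{-\frac{1+\alpha}{2\alpha}}.
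$$
3. *If $d$ is fixed, then $N_{\rm dot}(d,k)-\frac{d+3}2\log_2(k/\log k)$ remains bounded as $k\to\infty$.*

To double the intrinsic dimension, an inner product kernel therefore needs degree proportional to $d$. By Theorem 4, a general polynomial map needs only a degree bounded by an absolute constant.

## 5. The standard polynomial kernel has a ceiling

We return to the kernel studied in [12]. The first part of the next theorem proves that the optimal degree observed there exists, and the second limits what it can deliver.

**Theorem 9** (Limits of the standard kernel). *Let $\phi_{b,k}$ be the feature map of $(b^2+x\cdot y)^k$, where $b\ge1$ and $k\ge1$.*

1. *For fixed $d$ and $b$, we have $n(\phi_{b,k})\to0$ as $k\to\infty$.*
2. *There is an absolute constant $d_0$ such that $n(\phi_{b,k})\le1.26d$ for all $d\ge d_0$ and all $b,k$.*

*Proof.* Let $g(v)=(b^2+v)^k$ and $U(s)=\|b^2+sZ\|_{L^k}-b^2$. Then (7) reads
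$$
D=g(v)-g(t^2)+g(U(t))-g(U(s)).
$$
As $k\to\infty$, we have $U(s)\to s$. Almost surely, $s\ne t$ and both $v$ and $t^2$ are smaller than $\max\{s,t\}$. The sign of $D$ is thus eventually that of $t-s$, so $p\to1/2$. This proves the first part.

For the second, note that $U$ is convex and $1$-Lipschitz, with $U(0)=0$. It is nonnegative by Jensen's inequality, and hence nondecreasing on $[0,1]$. Let $\eta=10^{-4}$, and define
$$
\begin{aligned}
\mathcal E_1&=\{s\ge1-\eta,\ \ 0.773\le v/s\le0.773+\eta,\ \ t^2-v^2/s^2\le0.418^2\},\\
\mathcal E_2&=\{s\le0.649,\ \ 0.65-\eta\le t\le0.65\}.
\end{aligned}
$$
On $\mathcal E_1$ we have $v\ge0.7729$ and $t^2\le0.7725$. Given $x$, this event places $y$ in a cylinder of height $\eta$ and radius $0.418$ inside the ball, so $P(\mathcal E_1)\ge c\,0.418^d$. Also, $P(\mathcal E_2)\ge\eta(0.649\cdot0.65)^d\ge c\,0.418^d$. Since $\log_2(1/0.418)<1.259$, it suffices to show that $D\ge0$ throughout one of these events.

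Put $\Lambda=k/b^2$, so that $g'/g\ge\Lambda/2$ on $[0,1]$. Suppose first that $\Lambda\le\eta d$. The moment formula gives $m_{2l}\le(2l-1)!!/d^l$, and therefore
$$
q(1)\le g(0)\,\mathbb Ee^{\Lambda Z}\le g(0)e^{\Lambda^2/(2d)}\le g(\eta).
$$
On $\mathcal E_1$, convexity of $g$ now gives $g(v)-g(t^2)\ge g(\eta)-g(0)\ge q(s)-q(t)$, as required.

Suppose instead that $\Lambda>\eta d$. For large $d$, we then have $g(r+\eta)\ge2g(r)$ on $[0,1-\eta]$. If $U(1)\le0.7728$, this gives $g(v)\ge g(t^2)+g(U(s))$ on $\mathcal E_1$. Otherwise, on $\mathcal E_2$,
$$
U(t)\ge U(1)-(1-t)\ge0.4227\ge t^2+\eta,\qquad U(s)\le\frac stU(t)\le U(t)-\eta,
$$
so that $g(U(t))\ge g(t^2)+g(U(s))$. Since $g\ge0$ on $[-1,1]$, we have $D\ge0$ in either case. ∎

## 6. Conclusion

We have determined how much intrinsic dimension polynomial features can give to uniform data in a ball. The decline observed in [12] is a property of the kernel used there. Changing the coefficients of that kernel removes its ceiling, but gains more than a constant only once the degree exceeds the dimension. Processing the same features linearly gives about $2dk\log_2k$, and Theorem 4 shows that this is the limit.

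Several questions remain. We do not claim that the constant $1.26$ is optimal, and Theorem 4 does not identify the limiting behaviour of $N_{\rm poly}(d,k)/d$ for a fixed small degree. Our results also concern a single distribution. The corresponding extremal problem for the relative intrinsic dimension of two distributions, which enters the learning bounds of [12], is left open.
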